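# Finite-Horizon Active Testing: An Approximation Scheme for Independent Labels and Conditional Hardness for Dependent Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered active testing (PPAT) selects labels myopically, because minimising the variance over the whole labelling budget is regarded as intractable. We determine how close an efficient acquisition rule can come to that minimum. We fix the proxy and its coefficient, average the variance under the surrogate, and let the pool be at least $\alpha>1$ times the budget $M$. If the labels are independent under the surrogate, as they are for the oracle, then for every fixed $\varepsilon>0$ we construct a polynomial-time rule whose variance is within a factor $1+\varepsilon$ of the minimum over all adaptive proposals. This needs no bound on the losses and no overlap condition. If the labels are dependent and the surrogate is updated by Bayes' rule, the myopic rule is within a factor $O(M)$ of the minimum. We show that no efficient rule guarantees a factor $o(M)$ unless $\mathsf{W[1]}$ has randomised fixed-parameter algorithms, even for the 0–1 loss and exactly computable posteriors.

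## 1 Introduction

Active testing estimates the risk of a model on a large pool by labelling a few carefully chosen points (Kossen et al., 2021). Ashouritaklimi et al. (2026) combine the LURE estimator of Farquhar et al. (2021) with a control variate built from proxy predictions. Their estimator, PPAT, is unbiased for any sequence of full-support proposals, so the proposals can be chosen purely to reduce variance.

This choice is a planning problem, since each draw changes the pool that later rounds face. For known nonnegative losses it is trivial: sampling in proportion to the loss gives zero variance. The residuals of PPAT, however, have both signs, and in practice they are uncertain. The optimal proposal then solves a dynamic programme over subsets of the pool. Ashouritaklimi et al. (2026, §3.2) set this problem aside as intractable and optimise one round at a time. We ask: *how much of the variance reduction available from planning can an efficient rule recover?*

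With **independent labels**, it can recover all but an arbitrarily small part. We give a polynomial-time approximation scheme for the finite-horizon problem. It covers the oracle, and also a frozen surrogate when the labels are drawn independently from its predictive distributions. The guarantee is multiplicative and holds at every pool size, including pools on which cancellation makes the optimal variance very small. The main step shows that the pool and a model with polynomially many states can simulate each other at almost no cost.

With **dependent labels**, a query also changes what is known about the rest of the pool, and the answer is reversed. The myopic rule is within a factor $O(M)$ of the optimum. Under a standard assumption from parameterised complexity, no efficient rule improves on this order.

Both results concern the PPAT estimator with a fixed proxy and coefficient, a sampling fraction bounded away from one, and variance averaged under the surrogate.

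## 2 Background

The pool is $[N]=\{1,\dots,N\}$ and the budget is $M\le N/\alpha$, for a fixed $\alpha>1$. We write $K$ for a constant that depends only on $\alpha$ and may change from line to line.

### 2.1 The PPAT Estimator

Point $i$ has loss $\ell_i$ and known proxy loss $\widetilde\ell_i$. Their pool averages are $R$ and $\widetilde R$. For fixed $\lambda$, the residuals $\xi_i=\ell_i-\lambda(\widetilde\ell_i-\widetilde R)$ also average to $R$. In round $m$, an index $I_m$ is drawn from a proposal $Q_m$ on the set $S_m$ of unlabelled points. The estimator is

$$
\widehat R=\frac1{MN}\sum_{m=1}^M\gamma_m\Big(\frac{\xi_{I_m}}{Q_m(I_m)}+\sum_{t<m}\xi_{I_t}\Big),\qquad \gamma_m=\frac{N(N-M)}{(N-m)(N-m+1)}.
$$

The proposal may depend on the history $\mathcal F_{m-1}$, which contains the earlier indices, their labels, and any independent randomisation used so far. We call $Q=(Q_1,\dots,Q_M)$ an *active proposal process* (APP).

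Put $w_m=\gamma_m^2$. We have $1-1/\alpha\le\gamma_m\le\alpha/(\alpha-1)$, and the derivative of $\log\gamma_m$ in $m$ lies between $0$ and $2/(N-M)$. Hence

$$
1/K\le w_m\le K,\qquad |w_m-w_{m'}|\le K|m-m'|/M. \tag{1}
$$

### 2.2 The Finite-Horizon Objective

A *surrogate* is a joint law for the labels under which the residuals have finite second moments. The oracle is the point mass at the true labels. Define

$$
J(Q)=M^2N^2\,\mathbb E(\widehat R-R)^2,\qquad \mathrm{OPT}=\inf_QJ(Q),
$$

where the expectation covers both the labels and the sampling.

In a given round, write $S=S_m$ and let $a_i=\mathbb E[\xi_i^2\mid\mathcal F_{m-1}]^{1/2}$ be the *score* of point $i$. The total score of a set is its *mass*, and $L=\sum_{i\in S}a_i$. We allow a proposal to vanish where $a_i=0$, with $0/0=0$. The LURE variance formula (Farquhar et al., 2021; Ashouritaklimi et al., 2026) gives

$$
J(Q)=\mathbb E\sum_{m=1}^Mw_mc_m,\qquad c_m=\sum_{i\in S}\frac{a_i^2}{Q_m(i)}-\mathbb E\Big[\Big(\sum_{i\in S}\xi_i\Big)^2\,\Big|\,\mathcal F_{m-1}\Big].
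$$

We split the cost of a round as $c=H+C$, where

$$
H=\sum_{i\in S}\frac{a_i^2}{Q_m(i)}-L^2,\qquad C=\sum_{i\ne j\in S}\big(a_ia_j-\mathbb E[\xi_i\xi_j\mid\mathcal F_{m-1}]\big). \tag{2}
$$

The last sum is over ordered pairs. By Cauchy–Schwarz, $H$ and every term of $C$ are nonnegative. The *myopic* proposal $p_i=a_i/L$ makes $H=0$, and we take it to be uniform if $L=0$. It is the PPAT proposal before uniform mixing.

## 3 Planning with Independent Labels

Suppose the labels are independent under the surrogate. An unlabelled point then keeps its initial score $a_i$ and its *alignment* $\rho_i=\mathbb E[\xi_i]/a_i\in[-1,1]$, where $\rho_i=0$ if $a_i=0$. Thus

$$
C(S)=\sum_{i\ne j\in S}a_ia_j(1-\rho_i\rho_j).
$$

The problem is a Markov decision process with state $(m,S)$, so neither observed labels nor randomisation can lower its optimal value. We use the word *policy* for an APP that ignores the labels. A policy can be run on any instance with the same $N$ and $M$.

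**Example.** Planning matters even for the oracle. Let $N=M^2\to\infty$, with one residual equal to $-h=-M^{3/2}$ and all others equal to $1$. Suppose $P$ positive points remain and the negative point has probability $q$, with the rest spread evenly. The round then costs $(h(1-q)+Pq)^2/(q(1-q))$. Rounds cost nothing once the negative point has been drawn. Multiplying its myopic score by a constant $s$ gives $q\sim s/\sqrt M$, and hence $J\sim(1+1/s)^2N^2$. Taking $s=3$ leaves $4/9$ of the myopic variance.

Here $J$ is far below its natural scale $MN^2$, so an additive approximation on that scale would say nothing. Our guarantee is relative.

**Theorem 3.1 (Approximation scheme).** *Let the labels be independent, $M\le N/\alpha$ and $\varepsilon\in(0,1)$. Given $(a_i,\rho_i)_{i\le N}$, a randomised algorithm runs a policy $Q$ with*

$$
J(Q)\le(1+\varepsilon)\,\mathrm{OPT}
$$

*using $N^{\mathrm{poly}(1/\varepsilon)}$ arithmetic operations. If all scores are positive, its proposals have full support, and the number of operations is also at most $(2\kappa)^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$, where $\kappa=\max_i a_i/\min_i a_i$.*

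*Proof.* See §A.5.

With full support, the estimate is unbiased for every labelling of the pool, whether or not the surrogate is correct. We now describe the three steps of the construction. The case in which all scores vanish is trivial, so we normalise $\max_ia_i=1$.

### 3.1 Limiting the Range of the Scores

Write $C_1=C([N])$. The first round alone shows that $\mathrm{OPT}\ge C_1/K$. When $C_1$ is very small, there is no need to plan.

**Proposition 3.2 (Nearly aligned pools).** *The myopic policy costs at most $(1+KM^3C_1)\,\mathrm{OPT}$.*

Otherwise, a polynomially small additive error is affordable. For $\zeta\in(0,1/2]$, let $J^+$ and $\mathrm{OPT}^+$ refer to the instance with scores $\max(a_i,\zeta)$ and unchanged alignments.

**Proposition 3.3 (Raising small scores).** *Every full-support policy satisfies $J\le J^++KN^3\zeta$. Moreover, $\mathrm{OPT}^+\le\mathrm{OPT}+KN^4\zeta$.*

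*Proof.* See §A.2 for both propositions.

### 3.2 Rounding the Alignments

Let $\delta=1/b$ for a large integer $b$. In the raised instance, round each $\rho_i$ away from zero to a multiple of $\delta$. We call the result the *rounded pool*, with cost $J^\circ$ and optimal value $\mathrm{OPT}^\circ$.

This rounding can remove almost all of the variance, for example when every $\rho_i$ is close to one. However, the amount removed hardly depends on the policy.

**Proposition 3.4 (Rounding shifts the objective).** *There is a number $\Phi$ such that every policy satisfies*

$$
|J^+-J^\circ-\Phi|\le K\sqrt\delta\,J^+,\qquad J^\circ\le2J^+.
$$

*Proof.* See §A.3.

### 3.3 A Coarse Model of the Pool

Put two points of the rounded pool in the same *cell* if they have the same alignment and their scores lie in the same interval $[\zeta(1+\delta)^k,\zeta(1+\delta)^{k+1})$. There are $O(b^2\log(1/\zeta))$ cells. A cell with more than $b$ points is a *large class*. Every other cell is split into singleton classes. Class $\tau$ has initial size $n_\tau$, alignment $\rho_\tau$ and smallest score $\bar a_\tau$.

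Exact class counts would give too many states, so we update the counts lazily. A state of the **coarse model** contains $y_\tau$ copies of $(\bar a_\tau,\rho_\tau)$, where

$$
y_\tau\in\{\lfloor kn_\tau/b\rfloor:0\le k\le b\}.
$$

Initially $y_\tau=n_\tau$. Rounds have the same costs and weights as before, and the empty state costs nothing. When class $\tau$ is drawn, its count falls to the next lower grid value $y_\tau^-$ with probability $1/(y_\tau-y_\tau^-)$, and otherwise stays unchanged. A draw therefore removes one point on average.

Each cell has at most $2^b$ configurations, so the coarse model has $(1/\zeta)^{O(b^3)}$ states per round.

**Proposition 3.5 (Mutual simulation).** *Let $\delta\le4^{-6}$. Take a full-support Markov policy of cost $J_0$ for either the rounded pool or the coarse model. Then the other system has a randomised full-support policy of cost at most*

$$
(1+K\delta^{1/12})J_0.
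$$

*Each of its rounds uses at most one evaluation of the given policy and $N^{O(1)}$ further operations.*

*Proof.* See §A.4.

The error does not grow with the number of rounds or the number of classes. The algorithm solves the coarse model by backward induction and transfers the solution to the pool. Simulation in the opposite direction shows that no policy for the pool is much better.

## 4 A Lower Bound with Dependent Labels

We now allow any surrogate, with scores computed from its posterior. The myopic rule retains the following guarantee. Let $\Gamma=\lceil(\alpha/(\alpha-1))^4\rceil$, so that $w_M/w_1\le\Gamma$.

**Proposition 4.1 (Myopic guarantee).** *For every surrogate, the myopic APP costs at most $\Gamma M\cdot\mathrm{OPT}$.*

*Proof.* See §A.6.

Although this bound charges the optimum for only one round, efficient rules cannot improve its order under the assumption in part 2 below.

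**Theorem 4.2 (Hardness of planning).** *There is a family of classification problems with 0–1 loss and $M\le N/\alpha$, each with a succinctly described surrogate whose posterior predictive probabilities are exactly computable in polynomial time, for which the following hold for every $\lambda$.*

1. *If a randomised polynomial-time APP guarantees $J\le r\cdot\mathrm{OPT}$ on this family for some constant $r$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *Let $F,r:\mathbb N\to\mathbb N$ be computable, with $r(M)=o(M)$. If a randomised APP runs in time $F(M)\cdot\mathrm{poly}(\text{input size})$ and guarantees $J\le r(M)\,\mathrm{OPT}$ on this family, then every problem in $\mathsf{W[1]}$ has a randomised fixed-parameter algorithm.*

*Proof.* See §A.6.

In these problems the model fails on one hidden group of points. A few other labels identify that group when read together, but finding them requires solving a set cover problem. Posterior inference is easy throughout, so the hardness comes entirely from planning.

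## 5 Related Work

**Proposals for sampling without replacement.** Estimators of this form go back to Des Raj (1956). Farquhar et al. (2021) identify the zero-variance proposal for known nonnegative losses, and Kossen et al. (2021) approximate it with a surrogate. The closest work is Ashouritaklimi et al. (2026), who solve the one-round problem for signed residuals. Shekhar et al. (2023) likewise replace a multistage problem by a one-step criterion when designing audits. Wu et al. (2026) analyse sampling in proportion to absolute residuals, with equal round weights. Theorem 3.1 uses the weights only through (1), so it also covers their estimator when the predictor is frozen. We know of no published approximation scheme or hardness result for the finite-horizon proposal.

**Planning and its complexity.** Mussmann (2026) bounds the approximation ratio of myopic Bayesian active learning for linear regression. That objective is a posterior risk, with no importance weights. Fu et al. (2018) give approximation schemes for reward-maximising stochastic dynamic programmes with a small internal state. Our problem is a minimisation in which the cost of each round depends on the whole remaining pool. Hardness results for choosing informative observations under other objectives appear in Krause and Guestrin (2009) and Golovin and Krause (2011).

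**Techniques.** Geometric rounding is standard, and the lazy counts resemble the approximate counter of Morris (1978). Identity (5) below is the performance-difference identity (Kakade and Langford, 2002). The lower bound combines the additive secret sharing of Ito et al. (1987) with known hardness results for set cover.

## 6 Discussion

The tractability of the PPAT proposal problem depends on the surrogate. With independent labels, the optimal variance can be approached to any fixed relative accuracy in polynomial time. With dependent labels, the myopic rule already has the best worst-case order available to efficient rules, under the assumption in Theorem 4.2(2).

Our scheme establishes tractability but is not a practical replacement for the myopic rule, since the proof takes $\delta$ of order $\varepsilon^{12}$. It does not enforce uniform overlap, so the existing central limit theorem for PPAT need not apply to it. For independent labels, the complexity of exact optimisation remains open, as does the existence of a scheme polynomial in $1/\varepsilon$. The hard instances use a specially constructed surrogate with many label classes, and they do not settle the Gaussian case.

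## Appendix A: Mathematical Results

Labels are independent in §§A.1–A.5. Within a round, we write $Q_i$ for $Q_m(i)$.

### A.1 Preliminaries

Let $\varphi(z)=z+1/z-2\ge0$. Expanding (2) gives

$$
H=L^2\sum_i\frac{(Q_i-p_i)^2}{Q_i},\qquad\text{and}\qquad H=\sum_{i<j}a_ia_j\,\varphi(t_i/t_j)\quad\text{if }Q_i\propto a_it_i. \tag{3}
$$

In particular, Cauchy–Schwarz gives $\sum_i|Q_i-p_i|\le\sqrt H/L$ when $L>0$.

**Lemma A.1.** *Suppose all scores are positive, $0\le B_i\le\beta L^2$ and $\sum_ip_iB_i\le C$. Then*

$$
\sum_i|Q_i-p_i|B_i\le\sqrt{\beta HC}+\beta H. \tag{4}
$$

*Proof.* We have $|Q_i-p_i|\le|Q_i-p_i|\sqrt{p_i/Q_i}+(Q_i-p_i)^2/Q_i$. This is immediate if $Q_i\le p_i$, and otherwise follows from $\sqrt z\ge z$ for $z=p_i/Q_i$. Multiply by $B_i$ and sum. Apply Cauchy–Schwarz to the first sum, using $\sum_ip_iB_i^2\le\beta L^2C$, and then use (3). ∎

For a set function $g$, let $\Phi_m(S)$ be the expectation of $\sum_{r=m}^Mw_rg(S_r)$ under myopic sampling from $S_m=S$, with $\Phi_{M+1}=0$. Then $\Phi_m(S)=w_mg(S)+\sum_kp_k\Phi_{m+1}(S\setminus k)$. Telescoping along any policy gives

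$$
\mathbb E\sum_mw_mg(S_m)-\Phi_1([N])=\mathbb E\sum_m\sum_{k\in S_m}(Q_m(k)-p_k)\,\Phi_{m+1}(S_m\setminus k). \tag{5}
$$

### A.2 Limiting the Range of the Scores

**Proof of Proposition 3.2.** For $a_i>0$, regard $u_i=\xi_i/a_i$ as a unit vector in the Hilbert space of square-integrable random variables. For $L(S)>0$,

$$
\frac{C(S)}{L(S)}=\min_z\sum_{i\in S:\,a_i>0}a_i\|u_i-z\|^2.
$$

The right side increases with $S$, and $L([N])\ge1$. Hence $C(S)\le L(S)C_1$.

Apply (5) with $g=C$, so that $\Phi_1([N])$ is the myopic cost. Since $C$ increases with $S$, we have $0\le\Phi_{m+1}(S\setminus k)\le KML(S)C_1$. The round-$m$ term on the right of (5) therefore has absolute value at most

$$
KMC_1\sqrt{H_m}\le w_mH_m+KM^2C_1^2.
$$

Thus $\Phi_1([N])\le J(Q)+KM^3C_1^2$ for every policy $Q$. Finally, $C_1\le K\,\mathrm{OPT}$. ∎

**Proof of Proposition 3.3.** Write the cost of a round as

$$
c(S,Q)=\sum_{i\in S}a_i^2(1/Q_i-1)-\sum_{i\ne j\in S}a_ia_j\rho_i\rho_j.
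$$

Raising the scores increases the first sum and changes the second by at most $2N^2\zeta$. This proves the first claim.

For the second, take any Markov policy $Q$ and propose $Q'=(1-\zeta)Q+\zeta\,\mathrm{Unif}(S)$. After each draw, sample the mixture component from its conditional law given that draw. The first time it is the uniform component, switch permanently to myopic sampling for the raised instance.

Using $\max(a_i,\zeta)^2\le a_i^2+\zeta^2$ and $\sum_ia_i^2/Q_i\le c(S,Q)+N^2$, we obtain

$$
c^+(S,Q')\le(1+2\zeta)c(S,Q)+KN^2\zeta.
$$

The probability of following any path without switching is at most its probability under $Q$. A switch has probability at most $M\zeta$, and the cost after it is at most $KN^3$. Hence $\mathrm{OPT}^+\le(1+2\zeta)\mathrm{OPT}+KN^4\zeta$. The myopic policy shows that $\mathrm{OPT}\le KN^3$, which completes the proof. ∎

### A.3 Rounding the Alignments

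**Proof of Proposition 3.4.** All scores and round costs here refer to the raised instance. Let $\rho_i^\circ$ be the rounded alignments and put $e_{ij}=a_ia_j(\rho_i^\circ\rho_j^\circ-\rho_i\rho_j)$. Then

$$
|e_{ij}|\le2\delta a_ia_j,\qquad |e_{ij}|\le a_ia_j(1-\rho_i\rho_j). \tag{6}
$$

For the second inequality, if $\rho_i\rho_j\ge0$ then $\rho_i\rho_j\le\rho_i^\circ\rho_j^\circ\le1$. Otherwise both products lie in $[-1,0]$, so they differ by at most $1$. This inequality gives $J^\circ\le2J^+$.

Apply (5) with $g(S)=\sum_{i\ne j\in S}e_{ij}$, and set $\Phi=\Phi_1([N])$. The left side of (5) is then $J^+-J^\circ-\Phi$.

Myopic sampling orders $S$ by independent exponential clocks of rates $a_i$. Let $R_{ij}$ be the rank of the earlier of $i$ and $j$. With $w_r=0$ for $r>M$,

$$
\Phi_{m+1}(S)=\sum_{i\ne j\in S}e_{ij}\,\mathbb E\sum_{r=1}^{R_{ij}}w_{m+r}.
$$

Deleting the clock of $k\notin\{i,j\}$ changes $R_{ij}$ by at most one. Also $\mathbb ER_{kj}\le L/a_k$, because $k$ has probability at least $a_k/L$ at each draw until it is chosen. Therefore $|\Phi_{m+1}(S)-\Phi_{m+1}(S\setminus k)|\le KB_k$, where

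$$
B_k=\frac13\Big(\sum_{i\ne j\in S}|e_{ij}|+\frac{2L}{a_k}\sum_{j\in S\setminus k}|e_{kj}|\Big).
$$

By (6), $B_k\le2\delta L^2$ and $\sum_kp_kB_k=\sum_{i\ne j}|e_{ij}|\le C$. Since $\sum_k(Q_k-p_k)=0$, we may subtract $\Phi_{m+1}(S_m)$ from each $\Phi_{m+1}(S_m\setminus k)$ in (5). Lemma A.1 then bounds the absolute value of the round-$m$ term by $K\sqrt\delta\,c_m$. Summing and using (1) proves the claim. ∎

### A.4 Mutual Simulation

We prove Proposition 3.5 in both directions at once. Put $\theta=\delta^{1/6}\le1/4$. Call the system with the given policy the *leader*, and the other system the *follower*. Both have the following properties.

- Scores in class $\tau$ lie in $[\bar a_\tau,(1+\delta)\bar a_\tau]$.
- A draw from a singleton class removes it.
- A draw from a large class lowers its count by an amount with conditional mean $1$ and maximum at most $2\delta n_\tau$.

#### The coupling

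Let $y_\tau$ and $x_\tau$ be the counts of the leader and follower. The symbols $L,C,H,c$ refer to the leader, as do the class masses $L_\tau$ and the class probabilities $q_\tau$ of its next proposal. We index time by the follower's rounds $t$ and evaluate these quantities at the start of a round.

Every class starts *matched*. It is permanently *released* at the end of the first round after which $x_\tau>(1+\theta)y_\tau$. Let $X$ be the follower's mass in released classes. For a matched class with $y_\tau>0$, let $r_\tau$ be its follower mass divided by $L_\tau$. Then $r_\tau\le(1+\theta)(1+\delta)\le1+3\theta$. Set $r_\tau=0$ for released classes.

If $X>\theta L$, the round is *paused*: the follower draws myopically and the leader waits. Otherwise the round is *running*, and one of the following events occurs with probability proportional to its weight.

| Weight | Leader | Follower |
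|---|---|---|
| $q_\tau\min(1,r_\tau)$ | draws from $\tau$ | draws from $\tau$ |
| $q_\tau(r_\tau-1)_+$ | waits | draws from $\tau$ |
| $X/L$ | waits | draws from the released classes |
| $q_\tau(1-r_\tau)_+$ | draws from $\tau$ | draws myopically |

Within the indicated set, the follower draws in proportion to score and the leader uses its own conditional proposal. Lazy updates use fresh randomness. The total weight $\Lambda$ lies in $[1,1+4\theta]$.

Let $U$ be the number of rounds so far in which the leader has waited. Once $U>\sqrt\theta M$, the coupling *stops*, and the follower is myopic from then on. The process ends when the follower has used $M$ rounds or is empty.

This defines a valid randomised policy. In a running round, first decide between the last row of the table and the other three. In the former case the proposal is myopic. In the latter it is the *guided* proposal

$$
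Q_i\propto a_it_i,\qquad t_i=\begin{cases}q_\tau/L_\tau&\text{if }i\text{ is in a matched class }\tau,\\ 1/L&\text{if }i\text{ is in a released class.}\end{cases}
$$

Both proposals have full support. After the follower draws, sample the leader's action from its conditional law.

In a running round, the leader moves with probability $1/\Lambda$. Given that it moves, it follows its own policy. Its moves therefore form an initial segment of a run of that policy. Writing $m(t)=t-U$ for the index of its next round, we obtain

$$
\mathbb E\sum_{t:\text{ leader moves}}w_{m(t)}c_t\le J_0,\qquad \mathbb E\sum_{t\text{ running}}w_{m(t)}c_t\le(1+4\theta)J_0. \tag{7}
$$

#### Releases are rare

A release can occur only when the leader draws from the class concerned, so at most one occurs in a round. A singleton is never released, because $r_\tau=1$ while both copies remain.

Let $x_\tau^*$ be the follower's count just after $\tau$ is released, or zero if it never is. Let $W_t\ge0$ be a function of the leader's state that never increases along its path. Write $W^*$ for its value at the start of the release round. We claim that

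$$
\mathbb E[x_\tau^*W^*]\le34\theta^2\,\mathbb E\sum_tW_t\,\mathbf 1\{\text{the leader draws from }\tau\text{ in round }t\}. \tag{8}
$$

Fix a large class, drop its subscript, and define

$$
Z=\frac{4(x-y)_+^2}{\theta^4n}+2\theta^2(n-y).
$$

Initially $Z=0$. At release, $x-y\ge\theta x/2$. If $x\ge\theta^2n$, the first term of $Z$ is then at least $x$. If $x<\theta^2n$, then $y<n/2$ and the second term is at least $x$. Thus $Z\ge x^*$ at release.

Myopic draws by the follower cannot increase $Z$. In a running round with the class matched, let $\Delta_y$ be the leader's drop in count and $\Delta_x$ the follower's drop due to a guided draw. Their conditional means are $q/\Lambda$ and $qr/\Lambda$, and both lie in $[0,2\delta n]$. Hence

$$
\mathbb E(\Delta_y-\Delta_x)^2\le 2\delta n(1+r)q/\Lambda\le6\delta nq/\Lambda.
$$

If $x>y$, then $r\ge1-\delta$, so in all cases $2(x-y)_+\mathbb E(\Delta_y-\Delta_x)\le2\delta nq/\Lambda$. The inequality $(u+d)_+^2\le u_+^2+2u_+d+d^2$ now bounds the conditional expected increase of $Z$ by

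$$
(32\delta/\theta^4+2\theta^2)\,q/\Lambda=34\theta^2q/\Lambda.
$$

Let $T$ be the release round, or the last round of the coupling if there is no release. Since $Z\ge0$ and $W$ never increases, summation by parts gives $W_TZ_{T+1}\le\sum_{t\le T}W_t(Z_{t+1}-Z_t)$. The event $\{t\le T\}$ is known at the start of round $t$. Taking expectations proves (8).

We now split the follower's cost into four parts.

#### Running rounds, excluding released terms of $C$

For a matched class, $x_\tau\le(1+\theta)y_\tau$. As the counts are integers, also $(x_\tau-1)_+\le(1+2\theta)(y_\tau-1)_+$. The terms of the follower's $C$ with both points matched therefore sum to at most $(1+K\theta)C$. This holds in every round, whether running or not.

Define

$$
\bar H=\sum_\tau\frac{L_\tau^2}{q_\tau}-L^2=\sum_{\tau<\sigma}L_\tau L_\sigma\,\varphi\Big(\frac{q_\tau/L_\tau}{q_\sigma/L_\sigma}\Big),
$$

with sums over the leader's nonempty classes. Cauchy–Schwarz within each class gives $\bar H\le H$.

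Apply the second formula in (3) to the guided proposal. Pairs of matched points contribute at most $(1+3\theta)^2\bar H$. Pairs of released points contribute zero. Mixed pairs contribute at most

$$
(1+3\theta)X\sum_\tau L_\tau\,\varphi(Lq_\tau/L_\tau)=(1+3\theta)\frac XL\bar H\le2\theta\bar H.
$$

So, under either proposal, the follower's $H$ and the matched terms of its $C$ sum to at most $(1+K\theta)c_t$. In a running round, (1) gives $w_t\le(1+K\sqrt\theta)w_{m(t)}$. By (7), this part of the cost is at most $(1+K\sqrt\theta)J_0$.

#### Terms of $C$ involving a released point

Define the nonincreasing function

$$
D_\tau=L\sum_\sigma(y_\sigma-\mathbf 1\{\sigma=\tau\})_+\,\bar a_\sigma(1-\rho_\tau\rho_\sigma).
$$

For a leader point $i$ in class $\tau$, we have $D_\tau\le L\sum_{j\ne i}a_j(1-\rho_i\rho_j)$. Thus $B_i=D_\tau$ satisfies the conditions of Lemma A.1 with $\beta=2$, and

$$
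\sum_\tau q_\tau D_\tau\le C+\sqrt{2HC}+2H\le3c. \tag{9}
$$

Charge each term to whichever of its two classes is released first. Suppose $\tau$ is released, and let $L^*$ and $D_\tau^*$ be the values at the start of that round. Every class in a term charged to $\tau$ was still matched at that time. In a later round $t$, these terms therefore sum to at most $Kx_{\tau,t}\bar a_\tau D_\tau^*/L^*$.

The release round was running, so from then on the follower's mass is at most $(1+4\theta)L^*\le2L^*$. In every later round, of any kind, the follower draws from $\tau$ with probability at least $x_{\tau,t}\bar a_\tau/(2L^*)$. Each such draw lowers the count by one on average. Conditionally on the history up to release, it follows that

$$
\mathbb E\sum_{t\text{ after release}}x_{\tau,t}\le2L^*x_\tau^*/\bar a_\tau.
$$

The expected total charge is therefore at most $K\sum_\tau\mathbb E[x_\tau^*D_\tau^*]$. By (8), (9) and (7), this is at most $K\theta^2J_0$.

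#### Matched terms in paused rounds

In a paused round, the follower draws a released point with probability at least $X/(X+2L)\ge\theta/3$. Given the history up to its release, a class $\tau$ is subsequently drawn at most $x_\tau^*$ times in expectation. Since the leader's $C$ never increases, (8) with $W=C$ and (7) give

$$
\mathbb E\sum_{t\text{ paused}}C_t\le\frac3\theta\cdot34\theta^2\,\mathbb E\sum_{t:\text{ leader moves}}C_t\le K\theta J_0. \tag{10}
$$

The follower's $H$ is zero in these rounds, so this part of the cost is at most $K\theta J_0$.

#### Matched terms after the coupling stops

In a running round, the leader waits with probability at most $4\theta$. By (7) and (10),

$$
\mathbb E\sum_{t:\text{ leader waits}}C_t\le K\theta J_0,
$$

where the sum covers the rounds of the coupling. If the coupling stops, this sum is at least $\sqrt\theta MC_{\mathrm{stop}}$, where $C_{\mathrm{stop}}$ is the leader's value at that time. The follower is myopic afterwards, and its matched terms cost at most $KMC_{\mathrm{stop}}$ in total. Their expected cost is thus at most $K\sqrt\theta J_0$.

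The four parts sum to at most $(1+K\sqrt\theta)J_0$, and $\sqrt\theta=\delta^{1/12}$. ∎

### A.5 The Approximation Scheme

**Proof of Theorem 3.1.** Take $\delta=1/b$ sufficiently small, with $b=O(\varepsilon^{-12})$. If $C_1\le\delta/N^3$, return the myopic policy and apply Proposition 3.2. Otherwise set $\zeta=\delta^2/N^7$ and build the coarse model.

By convexity, an optimal coarse proposal is uniform within each class. Each step of backward induction therefore minimises

$$
\sum_\tau\big(w_mL_\tau^2/q_\tau+q_\tau V_\tau\big)
$$

over probability vectors on the nonempty classes. Here $V_\tau\in[0,KN^3]$ is the expected continuation value after a draw from $\tau$.

The minimum is at most $KN^3$ and $L_\tau\ge\zeta$, so the minimiser has $q_\tau\ge\zeta^2/(KN^3)$. Restricting the $q_\tau$ to positive multiples of $1/P$, for a suitable $P=(N/\zeta)^{O(1)}$, thus loses at most $\zeta/N$ per round. The restricted problem is separable and is solved by dynamic programming over the classes. This yields a coarse policy within $\zeta$ of optimal.

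The total work is $(N/\zeta)^{O(1)}$ times the number of coarse states, which gives $N^{\mathrm{poly}(1/\varepsilon)}$. If all scores are positive, only $O(b^2\log(2\kappa))$ cells are nonempty. This gives the second running-time bound.

Transfer the coarse policy to the rounded pool, and call the result $Q$. With $\eta=K\delta^{1/12}\le1$, the two directions of Proposition 3.5 give

$$
J^\circ(Q)\le(1+\eta)^2\,\mathrm{OPT}^\circ+2\zeta.
$$

Let $Q^*$ be optimal for the raised instance. Then $\mathrm{OPT}^\circ\le J^\circ(Q^*)\le2\,\mathrm{OPT}^+$. Applying Proposition 3.4 to both $Q$ and $Q^*$,

$$
\begin{aligned}
(1-K\sqrt\delta)J^+(Q)&\le J^\circ(Q)+\Phi\\
&\le J^\circ(Q^*)+\Phi+6\eta\,\mathrm{OPT}^++2\zeta\\
&\le(1+K\sqrt\delta+6\eta)\,\mathrm{OPT}^++2\zeta.
\end{aligned}
$$

Proposition 3.3 now gives $J(Q)\le(1+K\delta^{1/12})\mathrm{OPT}+KN^4\zeta$. Finally, $N^4\zeta=\delta^2/N^3<\delta C_1\le K\delta\,\mathrm{OPT}$. ∎

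### A.6 Dependent Labels

**Proof of Proposition 4.1.** Let $a_{i,m}$ be the score of $i$ in round $m$. For all $i\ne j$, put

$$
d_{ij,m}=a_{i,m}a_{j,m}-\mathbb E[\xi_i\xi_j\mid\mathcal F_{m-1}].
$$

Conditional Cauchy–Schwarz shows that $d_{ij,m}$ is a nonnegative supermartingale in $m$. Hence $\mathbb EC_m\le C_1$. The myopic cost is at most $w_MMC_1$, while every APP costs at least $w_1C_1$. ∎

The lower bound uses two published results. Given sets $T_1,\dots,T_n$ covering a universe $E$ and an integer $k$, consider distinguishing instances that have a cover of size at most $k$ from instances that have none of size at most $g(k)$.

- For $g(k)=Ak$, with any constant $A\ge1$, this is $\mathsf{NP}$-hard (Bellare et al., 1993).
- For any computable $g$ with $g(k)\ge k$, this is $\mathsf{W[1]}$-hard with parameter $k$ (Karthik et al., 2019; Lin, 2019).

**Proof of Theorem 4.2.** Given a set system and a budget $M$, put $G=5\lceil\alpha\rceil M$ and $B=M+n$. The pool consists of $n$ *keys* and $G$ groups of $B$ points, with the groups indexed by $\mathbb Z_G$. Thus $\alpha M\le N\le2GB$.

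Under the surrogate, the variables $(z_e)_{e\in E}$ are independent and uniform on $\mathbb Z_G$, and $s=\sum_ez_e$. The label of key $j$ is the tuple $(z_e)_{e\in T_j}$, regarded as a class different from $0$ and $1$. Points in group $s$ have label $1$, and points in the other groups have label $0$. The model and the proxy both always predict $0$. The proxy loss vanishes, so for every $\lambda$ the residual is $1$ on the keys and on group $s$, and $0$ elsewhere.

Any proper subcollection of the $z_e$ is independent of $s$. So the posterior has a simple form. If the queried keys cover $E$, or a label $1$ has been seen, then $s$ is known. Otherwise $s$ is uniform on the unvisited groups. Given $s$, the unseen $z_e$ are uniform subject to their sum. All predictive probabilities are therefore computable in polynomial time.

*A small cover gives a cheap APP.* Suppose $k$ keys cover $E$. Until all of them have been queried, put probability $1/2$ on one that remains and spread the other $1/2$ uniformly over $S_m$. Each such round costs at most $2N(B+n)\le8GB^2$, and there are at most $2k$ of them in expectation. Afterwards every residual is known and nonnegative, so myopic sampling costs zero. Thus

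$$
\mathrm{OPT}\le16k\,w_MGB^2. \tag{11}
$$

Mixing a vanishing uniform component into the second phase shows that (11) also holds for the infimum over full-support APPs.

*A cheap APP finds a cover.* Suppose an APP queries a cover with probability at most $1/4$. Let $\mathcal E_m$ be the event that, before round $m$, it has neither queried a cover nor seen a label $1$. On $\mathcal E_m$, the value $s$ is uniform on $G'\ge G-M+1$ unvisited groups. The chance of seeing a label $1$ in that round is at most $1/(G-M)$. Hence

$$
\mathbb P(\mathcal E_m)\ge1-\frac14-\frac M{G-M}\ge\frac12.
$$

On $\mathcal E_m$, the unvisited groups have mass $B\sqrt{G'}$, and their residuals sum to $B$. Keeping only their terms in (2) gives

$$
C_m\ge B^2(G'-1)\ge\tfrac45GB^2.
$$

Therefore $J\ge\frac25w_1MGB^2$. If a cover of size $k$ exists, (11) implies $J\ge\frac{M}{40\Gamma k}\mathrm{OPT}$. Note that $\mathrm{OPT}\ge w_1C_1>0$.

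It follows that, whenever a cover of size $k$ exists, an APP with approximation factor below $M/(40\Gamma k)$ queries a cover with probability greater than $1/4$. That cover has at most $M$ sets. We can sample the labels from the surrogate, run the APP, and check whether the queried keys cover $E$. This distinguishes cover size at most $k$ from cover size greater than $M$, with one-sided error.

For part 1, take $r$ to be an integer and set $M=41\Gamma rk$. The instance has polynomial size, since we may assume $k\le n$, and the first hardness result gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

For part 2, let $M=g(k)$ be the least integer $M\ge k$ with $40\Gamma k\,r(M)<M$. It exists because $r(M)=o(M)$, and $g$ is computable. The test runs in time bounded by a computable function of $k$ times a polynomial in the input size. The second hardness result completes the proof. ∎
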